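# The exact competitive ratio of the Boundary Adaptation Rule, and lower bounds for deterministic adaptive scalar quantization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Boundary Adaptation Rule ($BAR_r$) is analyzed on arbitrary input sequences in a bounded range, for $r\ge1$. Each input costs the $r$-th power of the length of its quantization interval. The rule has $N$ intervals and is compared with the best fixed quantizer with $K\le N$ intervals, chosen in hindsight. For learning rates that vanish slowly enough with the length of the sequence, its competitive ratio is determined exactly. If $N\le 2K-2$, the ratio is $N/(N-K+1)$, and no deterministic rule does better, even with access to all past inputs. If $K\ge2$ and $N\ge2K-1$, a strictly better rule exists, but the possible gain is a factor of at most $(N/(N-K+1))^{r+1}$. The fast version of the rule has an infinite ratio for $K=N\ge9$. Finally, for the actual $r$-th power error, the best ratio of a deterministic zero-delay code with $N$ symbols is shown to be $N/(N-K+1)$ for every $K\le N$.

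**Key words:** adaptive scalar quantization, boundary adaptation, $r$-th power law distortion, equidistortion, individual sequences, competitive analysis, zero-delay coding.

## 1 Introduction

An adaptive $N$-point scalar quantizer divides its range $[0,1)$ into intervals $R_j=[x_{j-1},x_j)$ of lengths $\delta_j$, with $0=x_0<x_1<\dots<x_N=1$. It transmits the index of the *active* interval, the one containing the current input, and may then move its boundary points. For an input density $p$, the high-resolution approximation to the $r$-th power law distortion is a constant multiple of

$$\sum_{j=1}^N p(R_j)\,\delta_j^r. \tag{1}$$

At any resolution, $2^{-r}$ times this sum bounds the distortion of midpoint reconstruction.

To minimize eq. (1), Martinez and Van Hulle (1995) proposed the rule $BAR_r$:

$$\Delta x_j=\eta\,(\delta_{j+1}^r\mathbb 1_{R_{j+1}}-\delta_j^r\mathbb 1_{R_j}),\qquad j=1,\dots,N-1. \tag{2}$$

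Here $\eta$ is the learning rate and $\mathbb 1_{R_j}$ indicates that $R_j$ is active. For bounded densities with bounded support, they showed that the averaged rule converges to the unique solution of the equidistortion condition of Panter and Dite (1951):

$$p(R_1)\delta_1^r=\dots=p(R_N)\delta_N^r. \tag{3}$$

They also proposed a fast version, $FBAR_r$. Their analysis assumes a stationary source, although one purpose of the rule is to follow a changing one. This leaves open what the rule guarantees without statistical assumptions, and whether another rule can guarantee more.

Zero-delay quantization of individual sequences was studied by Linder and Lugosi (2001) and by Weissman and Merhav (2002). Their codes asymptotically match the best fixed quantizer, but they are randomized. The closest deterministic results known to us concern clustering. For learning $k$ centers in a general finite metric space, Fotakis *et al.* (2021) obtained a ratio of $6k$ against the best fixed centers, and a lower bound of $k+1$. For clustering on the line with movement costs, Coester *et al.* (2026) obtained a ratio of $O(k)$ by adapting the Double Coverage algorithm of Chrobak *et al.* (1991). These results determine the ratio up to a constant factor. We borrow from that literature, because eq. (2) is itself a Double Coverage step: the two points surrounding the input approach each other by equal amounts.

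In this article, we compare $N$ adaptive intervals with $K$ fixed ones, for $r\ge1$ and with an additive error that is sublinear in time. For the loss underlying eq. (1), we find the exact ratio of $BAR_r$ with suitably vanishing learning rates (Theorem 1). We then prove that it is optimal among all deterministic rules if and only if $K=1$ or $N\le2K-2$ (Theorems 2 and 3). In the latter range it equals $N/(N-K+1)$, the expression found for paging by Sleator and Tarjan (1985). An example shows that $FBAR_r$ has no finite ratio when $K=N\ge9$ (Theorem 4). Lastly, we determine the exact cost of forgoing randomization in zero-delay coding under the actual $r$-th power error (Theorem 5).

## 2 Quantization of Individual Sequences

Throughout, $r\ge1$, $N\ge2$ and $1\le K\le N$ are fixed, and

$$M=N-K+1.$$

Let $u_1,\dots,u_T\in[0,1)$ be the inputs. A *deterministic rule* chooses its $N$ intervals at time $t$ as any function of $T$ and $u_1,\dots,u_{t-1}$. It is *backward adaptive* if, like $BAR_r$, it uses only the transmitted indices. If $\ell_t$ is the length of the active interval at time $t$, before the update, the loss of the rule is

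$$L=\sum_{t=1}^T\ell_t^r.$$

We write $L_j$ for the part of $L$ incurred while $R_j$ is active.

A *reference partition* $C$ divides $[0,1)$ into at most $K$ half-open intervals, called cells. Let $h_C(u)$ be the length of the cell containing $u$, the point $1$ being assigned to the last cell. The best loss in hindsight is

$$L_K^*=\inf_C\sum_{t=1}^T h_C(u_t)^r.$$

A rule is *$\lambda$-competitive* if $L\le\lambda L_K^*+o(T)$ uniformly over all input sequences. Its *competitive ratio* is the infimum of such $\lambda$.

Let $\varphi$ be the piecewise linear function that vanishes on $(-\infty,0]$ and interpolates $n^{r+1}$ at the integers $n\ge0$. Put $\Phi(s)=K\varphi(s/K)$. This function is convex and non-decreasing. For an integer $s\ge0$, it is the minimum of $\sum_{k=1}^K n_k^{r+1}$ over non-negative integers with sum $s$, and the minimum is attained when the $n_k$ differ by at most one. Define

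$$\rho=\rho_r(N,K)=\frac{N}{\Phi(M)}. \tag{4}$$

If $N\le2K-1$, then $M\le K$ and $\rho=N/M$. In general, $\varphi(s)\ge s^{r+1}$ for $s\ge0$, which gives

$$\rho\le (N/M)^{r+1}(K/N)^r. \tag{5}$$

### Two lemmas on intervals

We say that $C$ *cuts* a closed interval $[a,b]$ if one of its interior boundary points lies in $(a,b]$. An uncut interval is contained in a single cell.

**Lemma 1:** Let $I_1,\dots,I_n\subset[0,1]$ be closed intervals with positive lengths and disjoint interiors. For a reference partition $C$, put $c_i=(\min_{I_i}h_C/|I_i|)^r$. Then

$$\sum_{i:\ I_i\text{ uncut}}c_i\ \ge\ \Phi(n-K+1).$$

*Proof:* At most $K-1$ intervals are cut. Suppose the $k$-th cell has length $h$ and contains $n_k\ge1$ uncut intervals, of total length $\sigma\le h$. By Jensen's inequality, they contribute at least

$$n_k^{r+1}(h/\sigma)^r\ \ge\ n_k^{r+1}. \tag{6}$$

Put $n_k=0$ for the remaining $k\le K$. Since $\sum_k n_k\ge n-K+1$, summing eq. (6) gives the claim. QED.

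A *marked partition* is a partition of $[0,1)$ into $N$ intervals $Z_j=[z_{j-1},z_j)$, together with points $\xi_j\in Z_j$. Given one, we put

$$e_j(C)=\big(h_C(\xi_j)/|Z_j|\big)^r.$$

**Lemma 2:** For every $\varepsilon>0$ there are a marked partition and a reference partition $C$ such that

$$\sum_j e_j(C)\le\Phi(M)+\varepsilon,\qquad \max_j e_j(C)\le\lfloor N/K\rfloor^r+\varepsilon.$$

*Proof:* Choose integers $n_1,\dots,n_K\ge0$ with sum $M$ that differ by at most one. The largest is $\lceil M/K\rceil=\lfloor N/K\rfloor$. For $0<q<1/2$, let $y_0=0$ and $y_k=q^{2(K-k)}$ for $1\le k\le K$. Let $C$ have the cells $[y_{k-1},y_k)$.

Divide $[qy_k,(1-q)y_k)$ into $n_k$ equal intervals, discarding it if $n_k=0$. Add the $K-1$ intervals $[(1-q)y_k,y_k/q)$, $1\le k<K$. Since $y_k/q=qy_{k+1}$, we obtain $N$ disjoint intervals. Mark each at its left end.

An interval of the first kind has $e_j\le(n_k/(1-2q))^r$, and one of the second kind has $e_j\le(q/(1-q))^r$. Enlarging the intervals to fill $[0,1)$, with the marks unchanged, only decreases the $e_j$. Now take $q$ small. QED.

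These lemmas already determine how far equidistortion can be from minimizing eq. (1) at finite $N$.

**Proposition 1:** If a partition satisfies eq. (3) for a density $p$ on $[0,1)$, then the sum in eq. (1) is at most $\rho\int h_C^r\,p$ for every reference partition $C$. No smaller constant is valid for all bounded densities.

*Proof:* Let $Q$ be the common value in eq. (3), so that the sum equals $NQ$. Lemma 1, applied to the closures of the $R_j$, gives $\int h_C^rp\ge Q\sum_jc_j\ge Q\,\Phi(M)$.

For sharpness, use Lemma 2. Spread a mass proportional to $|Z_j|^{-r}$ uniformly over a short interval that starts at $\xi_j$ and lies within $Z_j$ and within one cell of $C$. Then the $Z_j$ satisfy eq. (3), and the ratio of the two losses is $N/\sum_je_j(C)$. QED.

### Test sequences

Fix a marked partition and a deterministic rule. At each time, let $j\ge1$ be the least index with $x_j\ge z_j$. Then $x_{j-1}\le z_{j-1}$, so $Z_j\subset R_j$. Present the input $\xi_j$. The active interval is then $R_j$, and $\ell_t\ge|Z_j|$. Hence the resulting *test sequence* satisfies

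$$\sum_t h_C(u_t)^r\le\sum_j e_j(C)L_j\quad\text{for all }C,\qquad L\ge T\min_j|Z_j|^r. \tag{7}$$

Since $L$ grows linearly, a bound $L_K^*\le\kappa L+o(T)$ on these sequences forces the competitive ratio to be at least $1/\kappa$.

## 3 Competitive Ratio of the Boundary Adaptation Rule

Let $0<\eta<1/2$. If $[a,b)$ is active at time $t$, then $BAR_r$ moves each of its ends inward by $s_t=\eta\ell_t^r$, except that $0$ and $1$ stay fixed. Since $2s_t<\ell_t$, the boundary points remain ordered. We call

$$I_t=[a+s_t,\ b-s_t]$$

the *core* at time $t$. The next lemma is a form of equidistortion that holds on every sequence: the cores containing a given point account for at most about $1/N$ of the loss.

**Lemma 3:** For every initial partition, every input sequence and every $y\in[0,1]$,

$$\sum_{t:\ y\in I_t}\ell_t^r\ \le\ H\equiv\frac LN+\frac{N-1}{\eta}.$$

*Proof:* For $0\le k\le N$, let $g_k(x)=(x-y)_+-kx/N$. Consider the potential $P=\sum_{k=1}^{N-1}g_k(x_k)$. Suppose that $R_j=[a,b)$ is active, and write $s=s_t$. If $1<j<N$, then

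$$\Delta P=\frac sN+\big|[a,a+s]\cap(y,\infty)\big|-\big|[b-s,b]\cap(y,\infty)\big|.$$

The difference of the last two terms is never positive, and it equals $-s$ if $y\in I_t$. Therefore

$$\Delta P\le s/N-s\,\mathbb 1_{I_t}(y). \tag{8}$$

If $j=1$, the term $g_0(s)-g_0(0)$ is absent from this calculation. If $j=N$, the term $g_N(1-s)-g_N(1)$ is absent. Both are non-negative, so eq. (8) still holds.

Each $g_k$ is 1-Lipschitz, so the initial and final values of $P$ differ by at most $N-1$. Sum eq. (8) over $t$ and divide by $\eta$. QED.

An input may lie just outside its core, in a much smaller reference cell. The following lemma deals with this.

**Lemma 4:** For every reference partition $C$ and every $\varepsilon>0$, there is a reference partition $C'$ whose interior boundary points are multiples of $\varepsilon$ and which satisfies

$$h_{C'}(v)\le h_C(u)+4\varepsilon\qquad\text{for all }u,v\in[0,1)\text{ with }|u-v|\le\varepsilon.$$

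*Proof:* Divide $[0,1)$ at the multiples of $\varepsilon$. For a grid interval $G$, put $G^+=G+[-\varepsilon,\varepsilon]$. Assign $G$ to the shortest cell of $C$ that meets $G^+$, breaking ties in a fixed order.

Suppose that $G_1<G_2<G_3$ and that $G_1$ and $G_3$ are assigned to the cell $A$. Then $A$ meets $G_2^+$. Any other cell that meets $G_2^+$ also meets $G_1^+$ or $G_3^+$, according as it lies to the left or to the right of $A$. So $G_2$ is also assigned to $A$.

The grid intervals assigned to $A$, if there are any, thus form one interval of length at most $|A|+4\varepsilon$. These intervals are the cells of $C'$. If $v\in G$ and $|u-v|\le\varepsilon$, then $u\in G^+$, so the cell to which $G$ is assigned has length at most $h_C(u)$. QED.

We call a learning rate $\eta=\eta(T)$, constant during each run, *admissible* if $\eta\to0$ and $\eta T\to\infty$.

**Theorem 1:** For $0<\eta<1/2$, every initial partition, every input sequence and every reference partition $C$, the loss of $BAR_r$ satisfies

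$$L\le\rho\left[\sum_{t=1}^T\Big(\frac{h_C(u_t)+4\eta}{1-2\eta}\Big)^r+(r+1)\Big(\frac NK\Big)^r\frac{N^2}{\eta}\right]. \tag{9}$$

For every admissible learning rate, the competitive ratio of $BAR_r$ is exactly $\rho$.

*Proof:* We first decompose the cores into families of disjoint intervals, by the usual greedy coloring of an interval graph. Process the cores in the order of their left ends. Give $I_t$ a set $E_t\subset[0,H)$ of measure $\ell_t^r$, disjoint from the sets of the previously processed cores that meet $I_t$. All those cores contain the left end of $I_t$, so Lemma 3 shows that there is enough room.

For each $\theta\in[0,H)$, the cores with $\theta\in E_t$ are pairwise disjoint. Their number $n(\theta)$ satisfies

$$\int_0^Hn(\theta)\,d\theta=L=NH-N(N-1)/\eta.$$

Take $C'$ from Lemma 4 with $\varepsilon=\eta$, and put

$$W=\sum_t\ell_t^r\big(\min\nolimits_{I_t}h_{C'}/|I_t|\big)^r.$$

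Apply Lemma 1 for each $\theta$, integrate, and use Jensen's inequality:

$$W\ge\int_0^H\Phi\big(n(\theta)-K+1\big)\,d\theta\ \ge\ H\,\Phi\Big(M-\frac{N(N-1)}{\eta H}\Big).$$

On $(-\infty,M]$, the slope of $\Phi$ is at most $(r+1)\lceil M/K\rceil^r\le(r+1)(N/K)^r$. Also $H\Phi(M)\ge L/\rho$. Hence

$$W\ge L/\rho-(r+1)(N/K)^rN^2/\eta.$$

On the other hand, $|I_t|\ge(1-2\eta)\ell_t$. Since $u_t$ is within $\eta$ of $I_t$, we also have $\min_{I_t}h_{C'}\le h_C(u_t)+4\eta$. So $W$ is at most the sum in eq. (9), which proves that inequality. It follows that $L\le\rho L_K^*+O(\eta T+1/\eta)$ as $\eta\to0$, so the ratio is at most $\rho$.

For the converse, eq. (2) shows that $\eta(L_{j+1}-L_j)$ is the net displacement of $x_j$, which is at most $1$ in absolute value. Hence $L_j\le L/N+N/\eta$ for all $j$. On the test sequence for the marked partition of Lemma 2, eq. (7) gives

$$L_K^*\le(\Phi(M)+\varepsilon)\,L/N+o(T).$$

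Let $\varepsilon\to0$. QED.

With $\eta=T^{-1/2}$, the additive term is $O(\sqrt T)$, for all $K$ at once. The constant is the same as in Proposition 1, so arbitrary sequences give no larger a ratio than the equilibria for stationary sources. Because the initial partition is arbitrary, eq. (9) also holds on every time window, with a reference partition chosen for that window. This gives a precise sense in which $BAR_r$ follows a changing source.

The theorem also has a high-resolution reading. If $K$ divides $N$, then $(K/N)^rL_K^*$ is the loss of the best $N$-point quantizer made of $K$ segments, each divided into $N/K$ equal intervals. By eq. (5), $BAR_r$ comes within a factor $(N/M)^{r+1}=1+O_r(K/N)$ of this loss on every sequence, up to the additive term.

## 4 Lower Bounds for All Deterministic Rules

As in the lower bounds for paging, we compare a given rule with the average of several reference solutions.

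**Theorem 2:** If $N\le2K-2$, every deterministic rule has competitive ratio at least $N/M=\rho$. For all $K\le N$, every deterministic rule has competitive ratio at least

$$\lfloor N/K\rfloor^{-r}\ \ge\ (M/N)^{r+1}\rho.$$

*Proof:* Suppose that a marked partition and a random reference partition satisfy $E[e_j(C)]\le\kappa$ for all $j$. Averaging eq. (7) gives $L_K^*\le\kappa L$, so the ratio is at least $1/\kappa$. The second claim now follows from Lemma 2 and eq. (5).

For the first claim, note that $N\le2K-2$ means $2M\le N$. For $0<q<1/2$, put $z_0=0$ and

$$z_j=q^{N-j},\qquad \xi_j=qz_j,\qquad y_j=(1+q)\xi_j,\qquad j=1,\dots,N.$$

Then $\xi_j\in Z_j$ and $|Z_j|\ge(1-q)z_j$.

Let $S$ be a uniformly random cyclic shift of $\{2,4,\dots,2M\}$ in $\{1,\dots,N\}$. It contains no two consecutive indices, and it contains each index with probability $M/N$. Let $C$ have the $N-M=K-1$ boundary points $y_j$, $j\notin S$. There are three cases:

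- If $j\notin S$, then $h_C(\xi_j)\le y_j=(1+q)qz_j$.
- If $j\in S$ and $j<N$, then $h_C(\xi_j)\le y_{j+1}=(1+q)z_j$.
- If $j=N\in S$, then $h_C(\xi_j)\le1=z_N$.

Therefore

$$E[e_j(C)]\le\Big(\frac{1+q}{1-q}\Big)^r\Big(\frac MN+q^r\Big).$$

Let $q\to0$. QED.

This construction uses widely separated scales, but a ratio of order $N$ does not require them. Let $K=N$ be even and let the $Z_j$ be equal. Mark $Z_{2k-1}$ at $(2k-1)/N-\varepsilon$ and $Z_{2k}$ at $(2k-1)/N$. Form $C$ from the $N$ points $(2k-1)/N\pm\varepsilon$ by deleting one at random. Then $E[e_j(C)]\le2^{r+1}/N+(2\varepsilon N)^r$. Thus a ratio close to $N/2^{r+1}$ is forced by sequences on which every active interval has length at least $1/N$.

The condition $N\le2K-2$ in Theorem 2 is sharp, as we prove in Appendix 1.

**Theorem 3:** If $K\ge2$ and $N\ge2K-1$, some backward adaptive deterministic rule has competitive ratio strictly less than $\rho$. Consequently, $BAR_r$ with an admissible learning rate has the least ratio among deterministic rules if and only if $K=1$ or $N\le2K-2$.

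### Failure of the fast rule

When $R_k$ is active, $FBAR_r$ moves all boundary points:

$$\Delta x_j=\frac{\eta\,\delta_k^r}{N-j}\quad(j<k),\qquad \Delta x_j=-\frac{\eta\,\delta_k^r}{j}\quad(j\ge k). \tag{10}$$

Its equilibria also satisfy eq. (3) (Martinez and Van Hulle, 1995), so Proposition 1 applies to them. However, the example in Appendix 2 shows that Theorem 1 does not carry over.

**Theorem 4:** Let $K=N\ge9$. For every admissible learning rate and every fixed initial partition, the competitive ratio of $FBAR_r$ is infinite.

### Actual $r$-th power error

We now drop both the high-resolution loss and the use of intervals. A *deterministic zero-delay code* sends at time $t$ one of $N$ symbols, as a function of $u_1,\dots,u_t$. The decoder forms $\hat u_t$ from the first $t$ symbols. Both sides may know $T$. The competitive ratio is defined as before, with $L$ and $L_K^*$ replaced by

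$$D=\sum_t|u_t-\hat u_t|^r,\qquad D_K^*=\min_{Y\subset[0,1],\ 1\le|Y|\le K}\ \sum_t\operatorname{dist}(u_t,Y)^r.$$

**Theorem 5:** For all $1\le K\le N$, every deterministic zero-delay code has competitive ratio at least $N/M$. Moreover, some such code satisfies $D\le(N/M)D_K^*+O(T^{2/3}\log T)$ on all input sequences.

The proof is in Appendix 3. The code used there is not $BAR_r$. For squared error and $K=N$, the randomized codes cited in the Introduction have ratio $1$, so determinism costs exactly a factor $N$.

## 5 Numerical Comparisons

Table 1 evaluates eq. (4) and Theorem 2 for $N=256$. One spare interval halves the ratio, and 127 spare intervals reduce it to 2. Throughout this range, $BAR_r$ is optimal and its ratio does not depend on $r$. For smaller $K$ the two bounds separate, and they approach each other again as $K/N$ becomes small.

| $K$ | $BAR_1$ | lower bound, $r=1$ | $BAR_2$ | lower bound, $r=2$ |
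|---|---|---|---|---|
| 256 | 256 | 256 | 256 | 256 |
| 255 | 128 | 128 | 128 | 128 |
| 192 | 3.94 | 3.94 | 3.94 | 3.94 |
| 129 | 2 | 2 | 2 | 2 |
| 64 | 0.439 | 0.250 | 0.145 | 0.0625 |
| 16 | 0.0705 | 0.0625 | 0.00468 | 0.00391 |
| 4 | 0.0160 | 0.0156 | 0.000253 | 0.000244 |

Table 1: Competitive ratio of $BAR_r$ and lower bound for all deterministic rules, for $N=256$.

## 6 Conclusion

For $r\ge1$, a bounded range and admissible learning rates, $BAR_r$ has competitive ratio $N/\Phi(N-K+1)$ for the loss that it was designed to minimize. No deterministic rule improves on this when $K=1$ or $N\le2K-2$. In all other cases an improvement is possible, by a factor of at most $(N/(N-K+1))^{r+1}$. We have not determined the exact optimum in those cases. The fast rule has no finite ratio when $K=N\ge9$. The case $r<1$, in which eq. (2) need not keep the boundary points ordered, is not covered.

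## Appendix 1

We prove Theorem 3 in two steps. First, we strengthen Lemma 1 by showing that one interval can be given a weight below one. Then we learn a distribution over reference partitions and round it deterministically at each time. The general plan of learning a fractional solution and rounding it is also that of Fotakis *et al.* (2021).

We use the following bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Suppose that $m$ experts incur arbitrary losses $\lambda_t(i)\in[0,1]$ in rounds $t=1,\dots,T$. There are distributions $\pi_t$, determined by $T$ and the losses before round $t$, such that

$$\sum_tE_{\pi_t}[\lambda_t]\le\min_i\sum_t\lambda_t(i)+\sqrt{(T/2)\ln m}. \tag{11}$$

In this appendix, $K\ge2$ and $M\ge K$. Put

$$F=\Phi(M),\qquad \Lambda=F+1,\qquad \gamma=2^{-r}/\Lambda,\qquad \beta=\gamma/\Lambda.$$

**Lemma 5:** Let $I_i=[b_{i-1},b_i]$, where $0=b_0<\dots<b_N<1$. There is an index $i^*$ such that, in the notation of Lemma 1, every reference partition satisfies

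$$\sum_{i\ne i^*}c_i+(1-\beta)c_{i^*}\ge F.$$

*Proof:* Call a reference partition *tight* if $\sum_ic_i<F+\gamma$. It suffices to find an interval $I_{i^*}$ that is cut by every tight partition. Indeed, if $C$ cuts $I_{i^*}$, then Lemma 1 gives the claim. Otherwise $C$ is not tight, and the left side is at least $(1-\beta)(F+\gamma)\ge F$.

Let $C$ be tight, with $n_k$ uncut intervals in its $k$-th cell. Then $\sum_kn_k\ge M$, and eq. (6) gives

$$F\le\sum_kn_k^{r+1}\le\sum_ic_i<F+\gamma. \tag{12}$$

Since $\Phi(M+1)\ge F+1$, we have $\sum_kn_k=M$. So exactly $K-1$ intervals are cut, each by one boundary point.

If two of the $n_k$ differed by two or more, moving one unit from the larger to the smaller would lower $\sum_kn_k^{r+1}$ by at least $2^{r+1}-2\ge2$. The result would be below $F$, which is impossible. Hence every $n_k$ equals $n$ or $n+1$, where $n=\lfloor M/K\rfloor\ge1$. The first cut interval is therefore $I_{n+1}$ or $I_{n+2}$.

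We claim that it is the same for all tight partitions. Suppose it is $I_{n+1}$ for a tight $C$ and $I_{n+2}$ for a tight $\tilde C$. Write $\sigma=b_n$ and $z=|I_{n+1}|$. The first cell of $\tilde C$ contains $I_1,\dots,I_{n+1}$, and all the $c_i$ of $\tilde C$ are below $\Lambda$. Taking $i=n+1$ and $i=1$, and using $|I_1|\le\sigma$, we obtain

$$\sigma<\Lambda z,\qquad (\sigma/z)^r>1/\Lambda.$$

The first cell of $C$ has length $\sigma+w$, with $0<w\le z$. By eq. (6), its uncut intervals contribute at least

$$n^{r+1}(1+w/\sigma)^r\ge n^{r+1}+w/\sigma.$$

So eq. (12) gives $w<\gamma\sigma<z/2$.

The interval $I_{n+1}$ meets only the first two cells of $C$, whose lengths exceed $\sigma$ and $z/2$, respectively. Thus, for $C$,

$$c_{n+1}\ge\min(1/\Lambda,\,2^{-r})\ge\gamma.$$

But $I_{n+1}$ is cut, and the uncut intervals already contribute at least $F$. This contradicts tightness. We may therefore take $I_{i^*}$ to be the common first cut interval, or any interval if no partition is tight. QED.

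**Lemma 6:** Let $\rho'=(N-\beta/2)/F$. For every finitely supported distribution $\pi$ on reference partitions, there is a partition of $[0,1)$ into $N$ intervals $R$, each satisfying

$$|R|^r\le\rho'\,E_\pi\big[\min\nolimits_Rh_C^r\big]. \tag{13}$$

*Proof:* Put $b_0=0$. Given $b_{i-1}<1$, let $b_i$ be the largest $b\le1$ for which $[b_{i-1},b)$ satisfies eq. (13). It exists and exceeds $b_{i-1}$, because the right side is positive, non-increasing and left-continuous in $b$.

Suppose that $N$ steps do not reach $1$. For $b$ slightly larger than $b_i$, the interval $[b_{i-1},b)$ violates eq. (13) and meets the same reference cells as $I_i=[b_{i-1},b_i]$. Letting $b$ decrease to $b_i$ gives $E_\pi[c_i]\le1/\rho'$ for $i=1,\dots,N$. Lemma 5 then yields $F\le(N-\beta)/\rho'<F$, a contradiction.

So at most $N$ steps suffice. If fewer are used, subdivide the intervals, which preserves eq. (13). QED.

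*Proof of Theorem 3:* Take as experts the reference partitions whose boundary points are multiples of $1/T$. There are at most $T^K$ of them. At time $t$, use the partition that Lemma 6 gives for $\pi_t$. If $R$ is active, charge the expert $C$ the loss $\min_Rh_C^r$.

This loss is determined by the transmitted indices, so the rule is backward adaptive. It is also at most $h_C(u_t)^r$. Eqs. (11) and (13), together with Lemma 4 for $\varepsilon=1/T$, give

$$L\le\rho'L_K^*+O(\sqrt{T\log T}),$$

and $\rho'<\rho$. The last assertion of the theorem follows from Theorems 1 and 2, since $\rho=N^{-r}$ when $K=1$. QED.

## Appendix 2

We prove Theorem 4 by steering $FBAR_r$ around a cycle in which a single input value activates three intervals in turn.

*Proof of Theorem 4:*

**1) Steering.** Write eq. (10) as $\Delta x=s\,d_k$, where $s=\eta\delta_k^r$ is the *dose* given to $R_k$. The vectors $d_1,\dots,d_N$ sum to zero. They span $\mathbb R^{N-1}$, because $d_{k+1}-d_k$ is a positive multiple of the $k$-th unit vector. Hence every vector is a non-negative combination of them.

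A schedule of doses describes a polygonal path. Suppose that this path stays in a compact set of strictly ordered boundary vectors. To follow a side with direction $d_k$, present inputs in $R_k$ until the total dose of $R_k$ reaches its scheduled total. Each total overshoots by at most $\eta$, and the entries of $d_k$ are at most $1$ in absolute value. So the rule stays within $N\eta$ of the current side, in the maximum norm. For small $\eta$, all interval lengths then stay above a positive constant.

Any strictly ordered vector can be joined to any other by such a path. Write their difference as a non-negative combination of the $d_k$, and administer it in many small equal portions, so that the path stays near the straight segment. Following this path takes $O(1/\eta)=o(T)$ inputs.

**2) The cycle.** Let $x^*$ be the boundary vector with $\delta_5=0$ and all other lengths equal to $1/(N-1)$. Put $\zeta=x_4^*=x_5^*$ and fix a small $\varepsilon>0$. Steer the rule to the vector obtained from $x^*$ by setting $x_4=\zeta-\varepsilon/40$ and $x_5=\zeta+\varepsilon/40$. Then repeat the following schedule.

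| stage | intervals | dose for each |
|---|---|---|
| a | $R_1,R_2,R_3$ | $\varepsilon/2$ |
| b | $R_6$ | $\varepsilon$ |
| c | $R_7,\dots,R_N$ | $\varepsilon$ |
| d | $R_4$ | $\varepsilon$ |
| e | $R_1,R_2,R_3$ | $\varepsilon/2$ |
| f | $R_5$ | $\varepsilon$ |

Every interval receives a total dose $\varepsilon$, so the path is closed and stays within $(N+1)\varepsilon$ of $x^*$. The length $\delta_5$ increases in stages a to e and returns to $\varepsilon/20$ in stage f. Hence the path is strictly ordered when $\varepsilon$ is small. Since $N\ge9$, it satisfies:

- During stage b, $x_5\le\zeta+\varepsilon\big(\tfrac1{40}-\tfrac3{10}+\tfrac1{N-5}\big)\le\zeta-\tfrac{\varepsilon}{40}$.
- During stage d, $x_4\ge\zeta+\varepsilon\big(-\tfrac1{40}-\tfrac38+\tfrac{N-5}{N-4}-\tfrac14\big)\ge\zeta+\tfrac{3\varepsilon}{20}$.
- During stage f, $x_4\le\zeta-\tfrac{\varepsilon}{40}$ and $x_5\ge\zeta+\tfrac{\varepsilon}{40}$.

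Once $N\eta\le\varepsilon/80$, the input $\zeta$ therefore activates the required interval in all three of these stages, and that interval has length at least $\varepsilon/40$.

**3) The reference partition.** Put $\tau=(N+2)\varepsilon$. During the cycles, each $x_k$ differs from $x_k^*$ by less than $\tau$. Form the pairs $(R_2,R_3)$, $(R_7,R_8)$, $(R_9,R_{10})$, and so on, as far as the indices allow. Choose inputs and small reference cells as follows:

- For a pair $(R_k,R_{k+1})$, use the inputs $x_k^*-\tau$ and $x_k^*+\tau$, and the cell $[x_k^*-2\tau,x_k^*+2\tau)$.
- For $R_1$, use the input $0$ and the cell $[0,\tau)$.
- If $R_N$ is unpaired, use the input $1-\tau$ and the cell $[1-\tau,1)$.
- For $R_4,R_5,R_6$, use the input $\zeta$ and the cell $[\zeta,\zeta+\varepsilon^2)$.

These cells are disjoint for small $\varepsilon$. They have $(N-3)+2=N-1$ endpoints inside $(0,1)$, so they define a partition $C$ with $N$ cells.

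The intervals other than $R_5$ have length at least $1/(2N)$. Thus $h_C(u_t)/\ell_t$ is at most $40\varepsilon$ when $u_t=\zeta$, and at most $8N\tau$ for the other inputs of the cycle. Including the initial steering, we obtain

$$L_N^*\le\big(8N(N+2)\varepsilon\big)^rL+o(T).$$

For fixed $\varepsilon$, the loss $L$ grows linearly in $T$. As $\varepsilon$ can be arbitrarily small, the ratio is infinite. QED.

## Appendix 3

The code in Theorem 5 rests on the following analogue of Lemma 6. Let $\Gamma=\{0,1/T,\dots,1\}$.

**Lemma 7:** Let $Y$ be a random non-empty subset of $\Gamma$ with at most $K$ points. There is a set $Y'\subset[0,1]$ with at most $N$ points such that

$$\operatorname{dist}(v,Y')^r\le(N/M)\,E[\operatorname{dist}(v,Y)^r]\qquad\text{for all }v\in\Gamma.$$

*Proof:* Let $g(v)$ be the $r$-th root of the right side. We need at most $N$ points such that each interval $[v-g(v),v+g(v)]$ contains one of them. Repeatedly select the leftmost right end of a remaining interval, and discard the intervals that contain it. This produces either the required points, which we clip to $[0,1]$, or $N+1$ pairwise disjoint intervals.

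In the second case, their centers $v_0<\dots<v_N$ satisfy

$$g(v_{i-1})+g(v_i)<v_i-v_{i-1},\qquad i=1,\dots,N. \tag{14}$$

Map each $v_i$ to its nearest point of $Y$, breaking ties to the left. This map is monotone and takes at most $K$ values. So at least $N-(K-1)=M$ of the $N$ adjacent pairs have a common image. Hence some fixed pair $(v_{i-1},v_i)$ has a common image with probability at least $M/N$.

On that event, $\operatorname{dist}(v_{i-1},Y)+\operatorname{dist}(v_i,Y)\ge v_i-v_{i-1}$. By Minkowski's inequality,

$$g(v_{i-1})+g(v_i)\ge\Big(\frac NM\,E\big[(\operatorname{dist}(v_{i-1},Y)+\operatorname{dist}(v_i,Y))^r\big]\Big)^{1/r}\ge v_i-v_{i-1}.$$

This contradicts eq. (14). QED.

*Proof of Theorem 5:*

**1) Lower bound.** Let $0<q<1/2$. Put $\xi_0=0$ and $\xi_i=q^{N+1-i}$ for $1\le i\le N$. Put $a_0=q\xi_1$ and $a_i=(1-2q)\xi_i$ for $i\ge1$. The $N+1$ open intervals with centers $\xi_i$ and radii $a_i$ are disjoint.

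Given the past symbols, the decoder has at most $N$ possible outputs at time $t$. One of these intervals, say the $i(t)$-th, therefore contains none of them. Present its center. Then $D\ge\sum_ta_{i(t)}^r$, which grows linearly in $T$.

Let $Y$ consist of $0$ and $K-1$ of the points $\xi_1,\dots,\xi_N$, chosen uniformly at random. For every $i$,

$$E[\operatorname{dist}(\xi_i,Y)^r]\le(M/N)\,\xi_i^r\le(M/N)(1-2q)^{-r}a_i^r.$$

Hence $D_K^*\le(M/N)(1-2q)^{-r}D$. Let $q\to0$.

**2) Upper bound.** We use the block structure of Weissman and Merhav (2002), with Lemma 7 in place of their random choice of a quantizer. Split time into blocks of length $B=\lceil T^{1/3}\rceil$, the last possibly shorter.

The encoder rounds the inputs to $\Gamma$ and runs exponential weights with one round per block. The experts are the non-empty subsets of $\Gamma$ with at most $K$ points. The loss of an expert is its distortion on the rounded block, divided by $B$.

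Before each block, the encoder applies Lemma 7 to the current distribution and rounds $Y'$ to $\Gamma$. It describes this codebook in the first $N\lceil\log_N(T+1)\rceil$ symbols of the block, during which the decoder outputs $0$. For the rest of the block, it sends the index of the nearest codebook point.

The descriptions cost $O(T^{2/3}\log T)$ in distortion. The roundings of the inputs, of the codebooks and of the optimal set $Y$ cost $O(1)$ in total. By Lemma 7 and eq. (11), the remaining distortion is at most $(N/M)D_K^*+O(\sqrt{TB\log T})$. Adding these terms gives the stated bound. QED.

## Nomenclature

$BAR_r$, $FBAR_r$ : Boundary Adaptation Rule and its fast version, eqs. (2) and (10)

$C$, $h_C(u)$ : reference partition, and length of its cell containing $u$

$D$, $D_K^*$ : actual $r$-th power error of a code and of the best fixed $K$-level quantizer

$K$, $N$, $M$ : number of reference cells, number of adaptive intervals, and $N-K+1$

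$\ell_t$ : length of the active interval at time $t$

$L$, $L_j$, $L_K^*$ : loss of a rule, its part due to $R_j$, and best loss in hindsight

$R_j$, $x_j$, $\delta_j$ : quantization interval, boundary point, and interval length

$T$, $u_t$ : number of inputs, and input at time $t$

$Z_j$, $\xi_j$ : intervals and points of a marked partition

$\eta$ : learning rate

$\rho$ : competitive ratio of $BAR_r$, eq. (4)

$\Phi(M)$ : least value of $\sum_{k=1}^K n_k^{r+1}$ over non-negative integers with sum $M$
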